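\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{D_{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{Linear response and long-time propagation of chaos\\ via the reversed relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
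We consider $N$ Langevin particles with i.i.d.\ initial data, non-degenerate noise in the force, and a bounded measurable interaction. We compare the paths of $k$ of them on $[0,T]$ with $k$ independent McKean paths. Under the law of the latter, the log-likelihood ratio is an explicit quadratic statistic, determined by the linearized mean field equation, up to an error $(4+M^2T+\log N)^C\sqrt N/k$. Here $M$ measures the interaction relative to the noise and $C$ is an absolute constant. The error is polynomial in time and independent of the mass and the dimension, and no stability is assumed. This gives a necessary and sufficient condition for propagation of chaos in path space when $N^{1/2+\epsilon}\le k\le N/2$ and $T$ is at most a small power of $N$. An example with a time-dependent kernel shows that the exponent $1/2$ cannot be lowered. On the torus with positive friction, along stationary, periodic and statistically stationary solutions with top Lyapunov exponent $\lambda_1>0$, we prove that blocks of size $k=N^\beta$, $0<\beta<1$, lose chaos abruptly at time $\log(N/k)/(2\lambda_1)$. The proofs start from the linear-in-time bound on the reversed relative entropy recorded by Li, Wang and Wang.
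\end{abstract}

\section{Introduction}

Large systems of weakly interacting particles describe plasmas, stellar systems, coupled oscillators and many sampling algorithms. They are usually replaced by a one-body mean field model. A basic question is for how many particles, and for how long, this replacement is correct.

We study this question for the second order system
\begin{equation}\label{eq:particle}
dX_i=V_i\,dt,\qquad m\,dV_i=\frac1{N-1}\sum_{j\ne i}K_t(X_i,X_j)\,dt-\gamma V_i\,dt+\sigma\,dW_i,\qquad 1\le i\le N,
\end{equation}
where the $Z_i=(X_i,V_i)$ are initially i.i.d.\ with law $\bar F_0$. Its mean field limit is the McKean SDE
\begin{equation}\label{eq:mckean}
d\bar X=\bar V\,dt,\qquad m\,d\bar V=\int K_t(\bar X,y)\,\bar\rho_t(dy)\,dt-\gamma\bar V\,dt+\sigma\,dW ,
\end{equation}
where $\bar F_t$ is the law of $(\bar X,\bar V)(t)$ and $\bar\rho_t$ is its position marginal. Let $F^N_{[0,T]}$ and $\bar F_{[0,T]}$ be the path laws, and let $F^{N:k}_{[0,T]}$ be the law of the first $k$ paths. Propagation of chaos in path space means that $F^{N:k}_{[0,T]}$ is close to $\bar F^{\otimes k}_{[0,T]}$.

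For fixed $T$ and bounded $K$ the picture is well understood. The relative entropy method gives a bound of order $k/N$ \cite{JW,LWW}, recently extended to kernels of Kato class \cite{HZZ}. Lacker \cite{Lacker} obtained the optimal order $(k/N)^2$. Sznitman \cite{Sznitman} and Shiga and Tanaka \cite{ST} identified the limit of the $N$-particle likelihood ratio in terms of a second order Wiener chaos; see \cite{ALF} for recent results on likelihood ratios at a fixed time. Growing blocks were studied by Ben Arous and Zeitouni \cite{BZ}, and for the Curie--Weiss model the critical block size and the limiting distance are known \cite{JKLM,GLS}.

The constants in the general dynamical estimates grow at least like $e^{CT}$, so they say nothing after a small multiple of $\log N$. Longer times are reached under smallness, convexity or stability conditions \cite{LL,DT}, including local stability of a metastable state \cite{Monmarche,Banerjee,CC}. Logarithmic times are a real barrier, because sampling noise is amplified near unstable equilibria \cite{HKN,BPA}. To our knowledge, no previous result decides whether chaos holds on a growing time interval for a general bounded kernel.

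Li, Wang and Wang \cite{LWW} regard \eqref{eq:particle} and \eqref{eq:mckean} as one dynamical system fed with different driving processes. In \cite[Section 5.1]{LWW} they note that the \emph{reversed} relative entropy $\KL(\bar F^{\otimes N}_{[0,T]}\|F^N_{[0,T]})$ is at most $CT$, uniformly in $N$ (see also \cite[Lemma 4.11]{Lacker}), and they leave open what follows from this bound. We show that it removes the exponential dependence on time from the Gaussian theory of fluctuations.

Let $\Sigma$ be the covariance operator of the linearized fluctuations on $[0,T]$, defined in Section \ref{sec:response}. Let $\cN_\alpha$ be the centered Gaussian law with covariance $1+\alpha(\Sigma-1)$. Put
\begin{equation}\label{eq:u}
M=2\|\sigma^{-1}K\|_\infty,\qquad u=4+M^2T+\log N .
\end{equation}
Our main result, Theorem \ref{thm:main}, holds for every bounded measurable $K$, invertible $\sigma$ and initial law $\bar F_0$. It implies
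\[
\Big|\KL\big(\bar F^{\otimes k}_{[0,T]}\,\big\|\,F^{N:k}_{[0,T]}\big)-\KL(\cN_0\|\cN_{k/N})\Big|\le u^C\frac{\sqrt N}{k}
\]
with an absolute constant $C$, and a similar comparison in total variation. The estimate remains useful long after an instability has carried the particle system away from the mean field solution. We obtain the following further results.
\begin{itemize}
\item Let $M$ be bounded, $N^{1/2+\epsilon}\le k\le N/2$ and $T\le N^{c\epsilon}$, with $c>0$ absolute. Then chaos holds in total variation if and only if $\frac kN\|\Sigma-1\|_{\HS}\to0$ (Corollary \ref{cor:criterion}).
\item For $k=N^\beta$ with $0<\beta<1/2$ this criterion can fail, already for $T=O(\log N)$. The example uses a kernel that switches once, at a time depending on $N$ (Proposition \ref{prop:sharp}).
\item For all $k$, the factor $Ce^{CT}$ in the entropy bound of \cite{LWW} for bounded kernels can be replaced by $u^C\|\Sigma\|^2$ (Theorem \ref{thm:forward}).
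\item On the torus, with positive friction and a time-independent kernel, consider a stationary or periodic solution, or a typical solution of an invariant measure of the mean field flow. If its top Lyapunov exponent $\lambda_1$ is positive, then blocks of size $N^\beta$ have a cutoff at time $(1-\beta)\log N/(2\lambda_1)$, for every $\beta\in(0,1)$. For $\beta>1/2$ we also compute the reversed entropy after the cutoff, up to polynomial times (Theorem \ref{thm:lyap}).
\end{itemize}

Section \ref{sec:idea} explains the idea. Section \ref{sec:main} contains the main theorem, its proof and the auxiliary lemmas. Section \ref{sec:app} gives the applications. Section \ref{sec:dis} discusses the threshold $\sqrt N$ and the role of the mass. The facts we need about the linearized equation are proved in the appendix.

\section{The main idea}\label{sec:idea}

This section is informal. The proof rests on three observations.

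First, the reversed entropy bound says that the particle system gives probability at least $e^{-O(T)}$ to looking like the mean field model. Suppose we draw $k$ paths from the McKean law and draw the other $N-k$ from their conditional law in the particle system. Then any estimate for the particle system whose failure probability is much smaller than $e^{-O(T)}$ survives this conditioning.

Second, exchangeability provides such estimates without Gr\"onwall's inequality. The force generated by $n$ particles differs from the force generated by all of them by about $n^{-1/2}$, whatever the dynamics does. In the conditioned system the first $k$ particles generate the mean field force up to $k^{-1/2}$, and hence so does the whole system, even if the mean field solution is unstable. For the same reason, the particle system is comparable to a triangular system in which particle $n+1$ is driven only by particles $1,\dots,n$. Triangular systems were studied in \cite{DJL}. Here they supply martingales in the particle index.

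Third, the Gaussian prediction for the likelihood ratio of $n$ particles is almost a martingale in $n$, because its kernel solves a Riccati recursion. We may therefore integrate out the particles one at a time. Each step leaves a cubic error of size $k^{-3/2}$. The sum of these errors cancels the cubic term of the Girsanov exponent, by the identity $\E Y^3=3\E Y\langle Y\rangle$ for a continuous martingale. What remains is of size $\sqrt N/k$.

\section{The Gaussian approximation for second order systems}\label{sec:main}

\begin{assumption}\label{ass:K}
The positions lie in $\R^d$ or in the flat torus $\mathbb T^d$. The kernel $(t,x,y)\mapsto K_t(x,y)$ is bounded and measurable, and $\sigma$ is an invertible matrix. We have $m,\gamma\ge0$ and $m+\gamma>0$. When $m=0$, the equations are read as first order equations for $Z=X$, with $V\,dt$ replaced by $dX$.
\end{assumption}

Both equations are then weakly well posed, by Girsanov's theorem and the fixed point argument of \cite{Lacker18}. A bounded external force can be included in $K$.

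\subsection{The linear response operator}\label{sec:response}

Write $\mu=\bar F_{[0,T]}$, $P=F^N_{[0,T]}$ and $\bar P=\mu^{\otimes N}$. From now on $Z_1,\dots,Z_N$ are the coordinate paths and $\cG_n=\sigma(Z_1,\dots,Z_n)$. Integrals without a specified measure are taken against $\mu$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\|\cdot\|$ for $\|\cdot\|_2$ or the operator norm. Let $H$ be the subspace of centered functions in $L^2(\mu)$, and let $\Pi_t$ be conditional expectation given the path up to time $t$.

For two paths $z,z'$ with positions $x,x'$, set
\[
\kappa_t(z,z')=\sigma^{-1}\Big(K_t(x_t,x'_t)-\int K_t(x_t,y)\,\bar\rho_t(dy)\Big).
\]
This function is centered in $z'$ and bounded by $M$. We view $\kappa(z,z')$ as an element of $L^2([0,T];\R^d)$, whose norm we denote by $|\cdot|$, so that $|\kappa|^2\le u$. Solving \eqref{eq:mckean} for the noise defines a Brownian motion $W(z)$ under $\mu$. Fix a jointly measurable version of
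\[
a(z,z')=\int_0^T\kappa_t(z,z')\cdot dW_t(z).
\]
It is centered in each variable, and $\|a(\cdot,z')\|\le\sqrt u$. By Girsanov's theorem, $L=dP/d\bar P$ satisfies
\begin{equation}\label{eq:girsanov}
\log L=\frac1{N-1}\sum_{i\ne j}a(Z_i,Z_j)-\frac12\sum_i|b_i|^2,\qquad b_i=\frac1{N-1}\sum_{j\ne i}\kappa(Z_i,Z_j).
\end{equation}
The density of $F^{N:k}_{[0,T]}$ with respect to $\mu^{\otimes k}$ is $L_k=\E_{\bar P}[L\mid\cG_k]$.

Let $A$ be the Hilbert--Schmidt operator on $H$ with kernel $a$. It\^o's isometry gives
\begin{equation}\label{eq:volterra}
\|\Pi_tA\phi\|^2\le M^2\int_0^t\|\Pi_s\phi\|^2\,ds .
\end{equation}
Thus $\|A^n\|\le(M^2T)^{n/2}/\sqrt{n!}$, and the spectrum of $A$ is $\{0\}$. Define
\[
G=(1-A)^{-1},\qquad \Sigma=GG^*,\qquad J=1-\Sigma^{-1}=A+A^*-A^*A .
\]
The operator $G$ is the linear response of the McKean law to a perturbation of its initial law and its driving process. The operator $\Sigma$ is the covariance in the central limit theorem of \cite{Sznitman,ST}. Let $\varsigma_j$ be the eigenvalues of $\Sigma$. For $0\le\alpha\le1$ set
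\[
\cN_\alpha=\bigotimes_j\cN(0,1-\alpha+\alpha\varsigma_j),\qquad
Q_\alpha=1-(1-\alpha+\alpha\Sigma)^{-1}=\alpha J\big(1-(1-\alpha)J\big)^{-1},
\]
\[
\cD(\alpha)=\KL(\cN_0\|\cN_\alpha)=\sum_j\psi(1-\alpha+\alpha\varsigma_j),\qquad \psi(x)=\tfrac12\big(\log x-1+x^{-1}\big).
\]
We use the same letter for an integral operator and its kernel.

\begin{lemma}\label{lem:Q}
Let $0<\alpha\le1$.
\begin{enumerate}
\item[(a)] The kernel $Q_\alpha$ is symmetric and centered, $\|Q_\alpha\|_{\HS}\le\|J\|_{\HS}\le2u$, and
$|Q_\alpha(z,z')|\le|J(z,z')|+\|J(z,\cdot)\|\,\|J(z',\cdot)\|$.
\item[(b)] $\cD'(\alpha)=\Tr Q_\alpha^2/(2\alpha)$ and $\cD(1)=\frac12\|A\|_{\HS}^2\le\frac12M^2T$.
\item[(c)] With $S=(1-A)^*(1-A)$, we have $\|S\|\le3u$ and, for $\phi\in H$,
\[
\tfrac12\|1_{\{S\ge\alpha\}}\phi\|\le\|(1-Q_\alpha)\phi\|\le\sqrt{3u/\alpha}\,\|(1-A)\phi\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $J\le1$, the operator $B=\alpha(1-(1-\alpha)J)^{-1}$ satisfies $0\le B\le1$. Part (a) follows from $Q_\alpha=BJ=\alpha J+(1-\alpha)JBJ$. The derivative in (b) is computed term by term. For the Carleman--Fredholm determinant \cite[Chapter 9]{Simon} we have $\det_2(1-A)=1$, because $A$ has no non-zero eigenvalue. The product formula gives
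\[
e^{-2\cD(1)}={\det}_2(1-J)={\det}_2(1-A^*)\,{\det}_2(1-A)\,e^{-\Tr A^*A}=e^{-\|A\|_{\HS}^2}.
\]
For (c), $1-Q_\alpha$ is the function $s/(\alpha+(1-\alpha)s)$ of $S$. This function is at least $1/2$ for $s\ge\alpha$, at most $\sqrt{s/\alpha}$ for $s\le1$, and at most $s$ for $s\ge1$.
\end{proof}

\subsection{The main theorem and a criterion for chaos}

For $1\le n\le N$ define
\begin{equation}\label{eq:Gamma}
\Gamma_n=\frac1{2n}\sum_{i\ne j\le n}Q_{n/N}(Z_i,Z_j)-\cD(n/N).
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumption \ref{ass:K}, for all $N\ge2$, $1\le k\le N$, $T>0$ and all initial laws $\bar F_0$,
\begin{equation}\label{eq:main}
\E_{\bar P}\big|\log L_k-\Gamma_k\big|\le u^C\frac{\sqrt N}k ,
\end{equation}
where $u$ is given by \eqref{eq:u}. Moreover,
\begin{align}
\Big|\KL\big(\bar F^{\otimes k}_{[0,T]}\,\big\|\,F^{N:k}_{[0,T]}\big)-\KL(\cN_0\|\cN_{k/N})\Big|&\le u^C\frac{\sqrt N}k,\label{eq:mainKL}\\
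\Big|TV\big(\bar F^{\otimes k}_{[0,T]},F^{N:k}_{[0,T]}\big)-TV(\cN_0,\cN_{k/N})\Big|&\le u^C\Big(\frac{\sqrt N}k+k^{-1/6}\Big).\label{eq:mainTV}
\end{align}
\end{theorem}

The proof uses a variant of the stochastic domination notation of random matrix theory \cite{EKY}. For a random vector $X$ and a positive, possibly random, $\epsilon$, we write $X\prec\epsilon$ or $X=O_\prec(\epsilon)$ under $\PP$ if
\[
\PP(|X|>r^C\epsilon)\le e^{-r}\qquad\text{for all }r\ge u,
\]
with $C$ absolute. Equivalently, $\|X/\epsilon\|_{L^r(\PP)}\le r^{C'}$ for all $r\ge u$, with $C'$ absolute. Such bounds absorb powers of $u$ and can be multiplied. They pass to maxima over $e^{2u}$ terms. For deterministic $\epsilon$ they can be summed, and they pass to conditional expectations.

We extend every law on $N$ paths by independent auxiliary paths $Z_0,Z_{-1},\dots$ of law $\mu$. If a random function $F$ does not depend on $Z_0$ and $F(Z_0)\prec\epsilon$ with $\epsilon$ deterministic, then $\|F\|_u\prec\epsilon$ by Jensen's inequality. Note that $a(Z_0,z')\prec1$ for every $z'$, and that the kernel of $A^*A$ is bounded by $u$. So Lemma \ref{lem:Q}(a) gives $Q_\alpha(Z_0,Z_{-1})\prec1$, uniformly in $\alpha$.

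We write $\PP\lhd\PP'$ if $\PP\ll\PP'$ and $\log^+(d\PP/d\PP')\prec1$ under $\PP$. In that case
\begin{equation}\label{eq:transfer}
\PP(E)\le e^{-r}+e^{r^C}\PP'(E)\qquad\text{for all events $E$ and }r\ge u .
\end{equation}
Hence every $\prec$ bound under $\PP'$ also holds under $\PP$, and $\lhd$ is transitive. Finally, a law is called \emph{sequential} if its density with respect to $\bar P$ is $\prod_{n=0}^{N-1}q_n(Z_{n+1})$, where each $q_n$ is a $\cG_n$-measurable probability density with $\|q_n\|\le e^u$. The auxiliary Lemmas \ref{lem:exch}--\ref{lem:U} are proved in Section \ref{sec:aux}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\delta=k^{-1/2}$ and $\varepsilon=\sqrt N/k$, so that $\delta\le\varepsilon$. We shall prove that $\log L_k-\Gamma_k\prec\varepsilon$ under $\bar P$.

\medskip\noindent\emph{Step 1: the reversed entropy bound and the conditioned system.}
Under $\bar P$ and given $Z_i$, the vector $b_i$ is an average of independent centered vectors. Thus $b_i\prec N^{-1/2}$. The first term of \eqref{eq:girsanov} is a stochastic integral with bracket $\sum_i|b_i|^2\prec1$, so $\log L\prec1$. This is the reversed entropy bound of \cite{LWW}, extended to all moments. Since $\log L_k\ge\E_{\bar P}[\log L\mid\cG_k]$ and $\E_{\bar P}L_k=1$, we get
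\begin{equation}\label{eq:Lk}
\log L_k\prec1\quad\text{under }\bar P .
\end{equation}
Also $\Gamma_k\prec1$, by Lemmas \ref{lem:Q} and \ref{lem:U}(a). This proves the claim when $\varepsilon\ge1$. We may therefore assume
\begin{equation}\label{eq:range}
\delta^2\le N^{-1/2}.
\end{equation}
Define $P_*=(L/L_k)\bar P$. It agrees with $\bar P$ on $\cG_k$, and $dP_*/dP=1/L_k$ is $\cG_k$-measurable. So \eqref{eq:Lk} gives $P_*\lhd P$.

\medskip\noindent\emph{Step 2: comparison with a triangular system.}
Set
\[
Y_n=\frac1n\sum_{j\le n}a(\cdot,Z_j),\qquad \dot Y_n=\frac1n\sum_{j\le n}\kappa(\cdot,Z_j),\qquad q_n=\exp\big(Y_n-\tfrac12|\dot Y_n|^2\big),
\]
with $Y_0=0$ and $\dot Y_0=0$. Each $q_n$ is a Girsanov density with $\|q_n\|^2\le e^u$. Let $\hat P$ be the corresponding sequential law. Under $\hat P$, particle $n+1$ has the extra drift $\dot Y_n(Z_{n+1})$ in place of $b_{n+1}$.

Under $P$, Lemma \ref{lem:exch} gives
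\begin{equation}\label{eq:Yn}
b_{n+1}-\dot Y_n(Z_{n+1})\prec(n+1)^{-1/2},\qquad Y_n(Z_0)-Y_N(Z_0)\prec(n+1)^{-1/2}.
\end{equation}
Hence $\sum_n|b_{n+1}-\dot Y_n(Z_{n+1})|^2\prec1$. By Girsanov's theorem, $\log(dP/d\hat P)$ is half of this sum plus a $P$-martingale whose bracket is this sum. Therefore
\begin{equation}\label{eq:chain}
P_*\lhd P\lhd\hat P .
\end{equation}
The function $q_n-1-\log q_n$ is non-negative and has integral $\frac12\int|\dot Y_n|^2=\frac12\|Y_n\|^2$. Consequently
\begin{equation}\label{eq:qn}
\|q_n-1-Y_n\|_1\le\|Y_n\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: estimates under $P_*$.}
For real $s\in[k,N]$ let $J_s=Q_{s/N}/s=J(N-(N-s)J)^{-1}$. Then
\begin{equation}\label{eq:riccati}
\partial_sJ_s=-J_s^2,\qquad J_n-J_{n+1}=J_{n+1}J_n,\qquad \|J_s\|_{\HS}\le 2u/s .
\end{equation}
Put $g_n=\sum_{j\le n}J_n(\cdot,Z_j)$. Call a law \emph{good} if it satisfies the hypotheses of Lemma \ref{lem:U}(b) with some random function $g$, and if in addition
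\begin{equation}\label{eq:good}
\|g_n-g\|\prec n^{-1/2}\quad(k\le n\le N),\qquad \|(1-A)g\|\prec N^{-1/2}.
\end{equation}
Whenever the hypotheses of Lemma \ref{lem:U}(b) hold, that lemma with $h=Q_{n/N}(Z_0,\cdot)$ gives
\begin{equation}\label{eq:gn}
g_n(Z_0)=(Q_{n/N}g)(Z_0)+O_\prec(n^{-1/2}),\qquad\text{and so}\qquad g_n(Z_0)\prec\delta .
\end{equation}

We claim that $P_*$ is good, with $g=Y_N$. Under $P_*$ the first $k$ paths are i.i.d., so $Y_k(Z_0)\prec\delta$. By \eqref{eq:chain}, the bounds \eqref{eq:Yn} hold under $P_*$. Hence $Y_n(Z_0)\prec\delta$ for all $n\ge k$. Then \eqref{eq:qn} and \eqref{eq:range} give $\|q_n-1-g\|_1\prec n^{-1/2}$, so Lemma \ref{lem:U}(b) applies. With $h=a(Z_0,\cdot)$ and $n=N$ it yields $\|g-Ag\|\prec N^{-1/2}$. By Lemma \ref{lem:Q}(c), $\|(1-Q_{n/N})g\|\prec n^{-1/2}$. Together with \eqref{eq:gn}, this proves \eqref{eq:good}.

\medskip\noindent\emph{Step 4: an explicit good law.}
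Let $\tilde g_n=\max(-1,\min(g_n,1))$. Let $R=\varrho\bar P$ be the sequential law with densities $p_n=1$ for $n<k$ and $p_n=e^{\tilde g_n}/\int e^{\tilde g_n}$ for $n\ge k$. Note that $p_n\le e^2$. Since $g_n$ is centered, Taylor's formula gives the deterministic bounds
\begin{equation}\label{eq:taylor}
\|p_n-1-g_n\|\le C\|g_n\|_4^2,\qquad
\Big|\log\int e^{\tilde g_n}-\frac12\int g_n^2-\frac16\int g_n^3\Big|\le C\|g_n\|_4^4 .
\end{equation}
We claim that $R$ is good, with $g=g_N$. By \eqref{eq:riccati},
\begin{equation}\label{eq:rec}
g_{n+1}-g_n=\big[J_{n+1}(\cdot,Z_{n+1})-J_{n+1}p_n\big]+J_{n+1}(p_n-1-g_n).
\end{equation}
By Lemma \ref{lem:seq}, the sum of the brackets over any range of indices starting at $n$, evaluated at an auxiliary path, is $O_\prec(n^{-1/2})$. Also $g_k(Z_0)\prec\delta$, and $\|J_{n+1}w\|_4\le u^Cn^{-1}\|w\|$ for all $w$. Hence $x_n=\max_{k\le j\le n}\|g_j\|_4$ satisfies
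\[
x_k\le X,\qquad x_{n+1}\le X+u^{C_1}x_n^2,
\]
for some $X\prec\delta$ and an absolute $C_1$. If $4u^{C_1}X\le1$, induction gives $x_N\le2X$. In all cases, therefore, $x_N\le2X+4u^{C_1}Xx_N$. We have $x_N\prec1$ directly from the definition of $g_n$, because each $Z_j$ has density at most $e^2$. It follows that $x_N\prec\delta$.

The last term of \eqref{eq:rec}, evaluated at $Z_0$, is now $O_\prec(\delta^2/n)$. By \eqref{eq:range}, $g_n(Z_0)-g(Z_0)\prec n^{-1/2}$. In particular $g(Z_0)\prec\delta$ and $\|p_n-1-g\|_1\prec n^{-1/2}$. So Lemma \ref{lem:U}(b) applies, and the first bound of \eqref{eq:good} holds. Comparing it with \eqref{eq:gn} gives $\|(1-Q_{n/N})g\|\prec n^{-1/2}$. By Lemma \ref{lem:Q}(c), $\|1_{\{S\ge n/N\}}g\|^2\prec1/n$ for $k\le n\le N$. Thus
\[
\|(1-A)g\|^2=\int_0^{3u}\|1_{\{S\ge s\}}g\|^2ds\prec\frac kN\delta^2+\frac1N\sum_{n=k}^{N-1}\frac1n+\frac uN\prec\frac1N ,
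\]
which is the second bound of \eqref{eq:good}.

\medskip\noindent\emph{Step 5: cancellation of the cubic terms.}
We show that, under any good law,
\begin{equation}\label{eq:err}
\mathcal R:=\log L-\log\varrho-\Gamma_k\prec\varepsilon .
\end{equation}

We begin with $\log L$. By It\^o's isometry, the kernel of $A^*A$ is $c(z',z'')=\int\langle\kappa(z,z'),\kappa(z,z'')\rangle\,\mu(dz)$. Let $h$ be the symmetrization of $\langle\kappa(z,z'),\kappa(z,z'')\rangle-c(z',z'')$. It is bounded by $2u$ and centered in each variable. With $S_N(h)$ as in Lemma \ref{lem:U},
\[
(N-1)^2\sum_i|b_i|^2=\sum_{i\ne j}|\kappa(Z_i,Z_j)|^2+(N-2)\sum_{i\ne j}c(Z_i,Z_j)+6S_N(h).
\]
Write $|\kappa|^2$ as its mean $\|A\|_{\HS}^2$ plus centered kernels of orders one and two. Lemma \ref{lem:U}(b) shows that the first sum, divided by $(N-1)^2$, equals $\|A\|_{\HS}^2+O_\prec(\delta)$. The same lemma gives $\sum_{i\ne j}a(Z_i,Z_j)\prec N^2\delta^2$ and evaluates $S_N(h)$. Since $Q_1=J$ and $\cD(1)=\frac12\|A\|^2_{\HS}$, formula \eqref{eq:girsanov} becomes
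\[
\log L=\Gamma_N-\frac N2\langle h,g^{\otimes3}\rangle+O_\prec(\varepsilon).
\]
Since $g$ is centered, $\langle h,g^{\otimes3}\rangle=\int g\,|\kappa g|^2$, where $\kappa g(z)=\int\kappa(z,z')g(z')\,\mu(dz')$. Under $\mu$, the function $Ag$ is the terminal value of a continuous martingale starting at zero, with bracket $|\kappa g|^2\le u\|g\|^2$. It\^o's formula gives $\int(Ag)^3=3\int Ag\,|\kappa g|^2$. By \eqref{eq:good} and H\"older's inequality, replacing $Ag$ by $g$ on either side costs $O_\prec(\delta^2N^{-1/2})$. Hence
\begin{equation}\label{eq:cubic1}
\log L=\Gamma_N-\frac N6\int g^3+O_\prec(\varepsilon).
\end{equation}

Next we treat $\Gamma_N-\Gamma_k$. Put $g_n'=g_n-J_{n+1}g_n$ and $d_n(z)=\langle J_n(\cdot,z),J_{n+1}(\cdot,z)\rangle$. By \eqref{eq:riccati}, $g_n'=\sum_{j\le n}J_{n+1}(\cdot,Z_j)$. With Lemma \ref{lem:Q}(b) this gives the exact identity
\[
\Gamma_{n+1}-\Gamma_n=g'_n(Z_{n+1})-\frac12\langle g_n,g_n'\rangle+\frac12\sum_{j\le n}d_n(Z_j)-\frac12\int_n^{n+1}s\Tr J_s^2\,ds .
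\]
By \eqref{eq:gn} and Lemma \ref{lem:seq}, replacing $g_n'$ by $g_n$ costs $O_\prec(\delta/n)$. Since $d_n(Z_0)\prec n^{-2}$, Lemma \ref{lem:U}(b) gives $\sum_{j\le n}d_n(Z_j)=n\Tr J_nJ_{n+1}+O_\prec(\delta/n)$. By \eqref{eq:riccati}, $n\Tr J_nJ_{n+1}$ differs from $\int_n^{n+1}s\Tr J_s^2\,ds$ by $O(u^3/n^2)$. Summing over $n$,
\[
\Gamma_N-\Gamma_k=\sum_{n=k}^{N-1}\Big(g_n(Z_{n+1})-\frac12\|g_n\|^2\Big)+O_\prec(\delta).
\]

Finally, $|g_n-\tilde g_n|\le g_n^4$, and $g_n(Z_{n+1})\prec\delta$ by Lemma \ref{lem:seq}. So \eqref{eq:taylor} gives
\[
\log\varrho=\Gamma_N-\Gamma_k-\frac16\sum_{n=k}^{N-1}\int g_n^3+O_\prec(\delta+N\delta^4).
\]
Here $N\delta^4=\varepsilon^2\le\varepsilon$. By \eqref{eq:good}, $\int g_n^3=\int g^3+O_\prec(\delta^2n^{-1/2})$, and $k\int g^3\prec\delta$. Therefore
\begin{equation}\label{eq:cubic2}
\log\varrho=\Gamma_N-\Gamma_k-\frac N6\int g^3+O_\prec(\varepsilon).
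\end{equation}
Subtracting \eqref{eq:cubic2} from \eqref{eq:cubic1} proves \eqref{eq:err}.

\medskip\noindent\emph{Step 6: proof of \eqref{eq:main} and \eqref{eq:mainKL}.}
The variable $\mathcal R$ does not involve $g$, and
\[
\frac{dP_*}{dR}=\exp(\Gamma_k-\log L_k+\mathcal R).
\]
For $r\ge u$, the event $\Omega=\{|\mathcal R|\le r^C\varepsilon\}$ has probability at least $1-e^{-r}$ under both $P_*$ and $R$. Both laws agree with $\bar P$ on $\cG_k$. Hence
\[
\Big|\log L_k-\Gamma_k+\log\frac{P_*(\Omega\mid\cG_k)}{R(\Omega\mid\cG_k)}\Big|\le r^C\varepsilon
\]
whenever the conditional probabilities are positive. By Markov's inequality, both are at least $1-e^{-r/2}$ outside an event of $\bar P$-probability $2e^{-r/2}$. Since $e^{-r/2}\le N^{-1/2}\le\varepsilon$, we conclude that $\log L_k-\Gamma_k\prec\varepsilon$. This gives \eqref{eq:main}. Then \eqref{eq:mainKL} follows from $\E_{\bar P}\Gamma_k=-\cD(k/N)$.

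\medskip\noindent\emph{Step 7: proof of \eqref{eq:mainTV}.}
Let $Q=Q_{k/N}=\sum_l\vartheta_l\,e_l\otimes e_l$, with $(e_l)$ orthonormal. Under $\cN_0$, the logarithm of $d\cN_{k/N}/d\cN_0$ is $\Gamma=\frac12\sum_l\vartheta_l(\zeta_l^2-1)-\cD(k/N)$, with independent standard Gaussian $\zeta_l$. The two distances are $\E\varphi(\log L_k)$ and $\E\varphi(\Gamma)$, where $\varphi(x)=(1-e^x)^+$ is $1$-Lipschitz. So it suffices to compare $\Gamma_k$ with $\Gamma$.

We use Lindeberg's method. Let $\xi_1,\dots,\xi_k$ be independent isonormal Gaussian processes on $H$. Set $Q(\xi_i,Z_j)=\xi_i(Q(\cdot,Z_j))$ and $Q(\xi_i,\xi_j)=\sum_l\vartheta_l\xi_i(e_l)\xi_j(e_l)$. Replace the $Z_i$ by the $\xi_i$ in \eqref{eq:Gamma}, one at a time. Given the other coordinates, the sum of the terms containing the $i$th coordinate has mean zero and the same variance before and after the replacement. Given the $i$th coordinate, these terms are independent and centered, so their sum has $L^4$ norm at most $Ck^{-1/2}\|Q\|_{L^4(\mu^{\otimes 2})}\le u^Ck^{-1/2}$. For a smooth test function $f$, the total error is thus at most $u^Ck^{-1/2}\|f'''\|_\infty$. Mollifying $\varphi$ at scale $k^{-1/6}$ gives an error $u^Ck^{-1/6}$.

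After all replacements, take $\zeta_l=k^{-1/2}\sum_i\xi_i(e_l)$. The statistic is then $\Gamma-\frac1{2k}\sum_{i,l}\vartheta_l(\xi_i(e_l)^2-1)$, and the last term has $L^2$ norm at most $2uk^{-1/2}$.
\end{proof}

\begin{corollary}[criterion for chaos]\label{cor:criterion}
There is an absolute constant $c>0$ with the following property. Fix $\epsilon>0$ and let $N\to\infty$, with $M$ bounded, $N^{1/2+\epsilon}\le k\le N/2$ and $T\le N^{c\epsilon}$. All the data in Assumption \ref{ass:K}, and $\bar F_0$, may depend on $N$. Then the errors in Theorem \ref{thm:main} tend to zero, and
\[
TV\big(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]}\big)\to0\iff\frac kN\|\Sigma-1\|_{\HS}\to0,
\]
\[
TV\big(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]}\big)\to1\iff\frac kN\|\Sigma-1\|_{\HS}\to\infty .
\]
\end{corollary}

\begin{proof}
The errors are at most $2u^CN^{-\epsilon/6}$, which tends to zero if $c$ is small. Put $v_j=1+\frac kN(\varsigma_j-1)\ge\frac12$. The Hellinger affinity of $\cN_0$ and $\cN_{k/N}$ is $\prod_j(1+(v_j-1)^2/(4v_j))^{-1/4}$. It tends to $1$ exactly when $\sum_j(v_j-1)^2\to0$, and to $0$ exactly when this sum tends to infinity.
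\end{proof}

\subsection{Some auxiliary lemmas}\label{sec:aux}

We use Burkholder's inequality in the form $\|\sum d_j\|_{L^r}\le r(\sum\|d_j\|_{L^r}^2)^{1/2}$, valid for martingale differences in a Hilbert space and $r\ge2$; see \cite{Pinelis}.

\begin{lemma}\label{lem:exch}
Let $\xi_1,\dots,\xi_l$ be exchangeable vectors in a Hilbert space, with $\xi_1\prec1$. Let $\bar\xi_n$ be the average of the first $n$. Then $\bar\xi_n-\bar\xi_l\prec n^{-1/2}$ for $1\le n\le l$.
\end{lemma}

\begin{proof}
The averages form a reverse martingale with increments $(\bar\xi_j-\xi_{j+1})/(j+1)$. Apply Burkholder's inequality.
\end{proof}

We also need a consequence of H\"older's inequality. Let $\epsilon>0$ and $\epsilon'\ge1/N$ be deterministic, and let $F,w$ be random functions not depending on $Z_0$. Since $\int|Fw|\le\|F\|_u\|w\|_1^{1-2/u}\|w\|^{2/u}$ and $N^{2/u}\le e^2$,
\begin{equation}\label{eq:holder}
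F(Z_0)\prec\epsilon,\quad\|w\|_1\prec\epsilon',\quad\|w\|\prec e^u\qquad\Longrightarrow\qquad\int|Fw|\prec\epsilon\epsilon' .
\end{equation}

\begin{lemma}\label{lem:seq}
Let $\PP\lhd\PP'$, where $\PP'$ is sequential with densities $q_n$. Let $F_n$ be real random functions that depend on $Z_1,\dots,Z_n$ and on auxiliary paths other than $Z_0$. Suppose that $F_n(Z_0)\prec c_n$ under $\PP$, with $c_n$ deterministic. Then, under $\PP$ and for any set $I\subset\{0,\dots,N-1\}$,
\[
F_n(Z_{n+1})\prec c_n,\qquad \sum_{n\in I}\Big(F_n(Z_{n+1})-\int F_nq_n\Big)\prec\Big(\sum_{n\in I}c_n^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $s\ge u$, the Markov and Cauchy--Schwarz inequalities give
\[
\PP'\big(|F_n(Z_{n+1})|>e\|F_n\|_s\big)\le e^{u-s/2}.
\]
Take $s=2(u+r+r^C)$, with $C$ from \eqref{eq:transfer}. Then this event has $\PP$-probability at most $2e^{-r}$. Moreover $\E\|F_n\|_s^s=\E|F_n(Z_0)|^s\le(s^{C'}c_n)^s$ under $\PP$. So $\|F_n\|_s\le es^{C'}c_n$ outside an event of probability $e^{-s}$. This proves the first claim.

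The summands $D_n$ in the second claim are martingale differences under $\PP'$. Let $V$ be the sum of their squares and their conditional variances under $\PP'$. By the first claim and \eqref{eq:holder}, $V\prec\sum_Ic_n^2$ under $\PP$. The self-normalized inequality \cite[Theorem 2.1]{BT} states that
\[
\PP'\Big(\Big|\sum_ID_n\Big|\ge x,\ V\le y\Big)\le2e^{-x^2/(2y)} .
\]
(To ensure square integrability, set $D_n=0$ when its conditional variance exceeds $y$.) Take $y=r^{C''}\sum_Ic_n^2$ and $x^2=2y(r+r^C)$, and apply \eqref{eq:transfer}.
\end{proof}

\begin{lemma}\label{lem:U}
Let $h$ be a symmetric real function of $l\le3$ paths, centered in each of them. It may also depend on auxiliary paths. Assume that $h\prec1$ when all its arguments are independent with law $\mu$. Put $S_n(h)=\sum_{1\le i_1<\dots<i_l\le n}h(Z_{i_1},\dots,Z_{i_l})$.
\begin{enumerate}
\item[(a)] Under $\bar P$, $S_n(h)\prec n^{l/2}$.
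\item[(b)] Suppose that $\PP$ agrees with $\bar P$ on $\cG_k$, and that $\PP\lhd\PP'$ for a sequential law $\PP'$ with densities $q_n$. Let $\delta=k^{-1/2}$. Suppose that a $\cG_N$-measurable centered function $g$ satisfies, under $\PP$,
\[
g(Z_0)\prec\delta,\qquad\|q_n-1-g\|_1\prec n^{-1/2}\quad(k\le n<N).
\]
Then, under $\PP$ and for $k\le n\le N$,
\[
S_n(h)=\binom nl\langle h,g^{\otimes l}\rangle+O_\prec\big(n^{l-1/2}\delta^{l-1}\big),\qquad\text{and in particular}\quad S_n(h)\prec(n\delta)^l .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $l$. For $l=0$ we have $S_n(h)=h$, and there is nothing to prove. Relabel the auxiliary paths so that $h$ does not depend on $Z_0$. The function $F_j(z)=S_j(h(\cdot,z))$ is centered, and $S_{j+1}(h)-S_j(h)=F_j(Z_{j+1})$. The induction hypothesis applies to $F_j(Z_0)$. Part (a) then follows from Burkholder's inequality.

In (b), the Cauchy--Schwarz inequality gives $\langle h,g^{\otimes l}\rangle\prec\delta^l$. So the second assertion follows from the first. For $n=k$ the first assertion follows from (a), since $k^{l/2}=k^{l-1/2}\delta^{l-1}$. For $j\ge k$, the induction hypothesis and \eqref{eq:holder} give
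\[
\int F_jq_j=\int F_jg+\int F_j(q_j-1-g)=\binom j{l-1}\langle h,g^{\otimes l}\rangle+O_\prec\big(j^{l-3/2}\delta^{l-1}\big).
\]
Since $F_j(Z_0)\prec(j\delta)^{l-1}$, Lemma \ref{lem:seq} gives
\[
S_n(h)-S_k(h)=\sum_{j=k}^{n-1}\int F_jq_j+O_\prec\big(n^{1/2}(n\delta)^{l-1}\big).
\]
It remains to use $\sum_{j=k}^{n-1}\binom j{l-1}=\binom nl-\binom kl$.
\end{proof}

\section{Applications to the lifetime of chaos}\label{sec:app}

\subsection{The forward relative entropy}

The comparison $P\lhd\hat P$ also controls the usual relative entropy, for all block sizes.

\begin{theorem}\label{thm:forward}
Let Assumption \ref{ass:K} hold. Suppose that $B\ge1$ and $\lambda\ge0$ satisfy
\begin{equation}\label{eq:growth}
\|\Pi_tG\phi\|\le B\sup_{s\le t}e^{\lambda(t-s)}\|\Pi_s\phi\|\qquad(\phi\in H,\ t\le T).
\end{equation}
Then, with an absolute constant $C$ and for $1\le k\le N$,
\[
\KL\big(F^{N:k}_{[0,T]}\,\big\|\,\bar F^{\otimes k}_{[0,T]}\big)\le u^CB^4e^{2\lambda T}\,\frac kN .
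\]
The choice $\lambda=0$, $B=\|G\|=\|\Sigma\|^{1/2}$ is always admissible.
\end{theorem}

\begin{proof}
The last assertion holds because $\Pi_tG=\Pi_tG\Pi_t$. We work under $P$ and write $Y=Y_N$. Let $\phi$ be a centered function with values in a Hilbert space and $|\phi|\le\sqrt u$. Under $\hat P$, Burkholder's inequality gives $\frac1n\sum_{j<n}(\phi(Z_{j+1})-\int\phi q_j)\prec n^{-1/2}$. The same bound holds under $P$, since $P\lhd\hat P$. With \eqref{eq:Yn} and \eqref{eq:qn} we get
\begin{equation}\label{eq:response}
\frac1n\sum_{j\le n}\phi(Z_j)=\int\phi\,Y+O_\prec\big(n^{-1/2}+\|Y\|^2\big).
\end{equation}

First take $\phi=\kappa(Z_0,\cdot)$ and $n=N-1$. Since $\|Y\|\le\sqrt u$, the $\cG_{N-1}$-measurable function $F=|\dot Y_{N-1}|/(\|Y_{N-1}\|+N^{-1/2})$ satisfies $F(Z_0)\prec1$. By Lemma \ref{lem:seq}, $F(Z_N)\prec1$. Since $b_N=\dot Y_{N-1}(Z_N)$, exchangeability gives
\begin{equation}\label{eq:bi}
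b_i\prec\|Y\|+N^{-1/2}\qquad(1\le i\le N).
\end{equation}

Next take $\phi(z)=a(\cdot,z)$ and $n=N$, on the horizon $t\le T$. With $y_t=\|\Pi_tY\|$, we obtain an event of probability at least $1-e^{-r}$ on which
\begin{equation}\label{eq:selfcons}
\|\Pi_t(1-A)Y\|\le r^C(N^{-1/2}+y_t^2)\qquad\text{for all }t\le T .
\end{equation}
Indeed, the left side increases with $t$ and $y_t^2$ is $M^2$-Lipschitz, so a union bound over $Nu+2$ grid points suffices.

The function $w_t=\sup_{s\le t}e^{-\lambda s}y_s$ is continuous and vanishes at $0$. By \eqref{eq:growth} and \eqref{eq:selfcons}, $w_t\le Br^C(N^{-1/2}+e^{\lambda T}w_t^2)$. If $4B^2r^{2C}e^{\lambda T}<\sqrt N$, continuity gives
\begin{equation}\label{eq:yt}
y_t\le2Br^Ce^{\lambda t}N^{-1/2}\qquad\text{for all }t\le T .
\end{equation}
Otherwise we use $\|Y\|\le\sqrt u$. In both cases $\|Y\|\prec B^2e^{\lambda T}N^{-1/2}$. By \eqref{eq:bi},
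\[
\KL(P\|\bar P)=\frac12\sum_i\E_P|b_i|^2\le u^CB^4e^{2\lambda T}.
\]
For the marginals we use the standard inequality $\KL(F^{N:k}_{[0,T]}\|\mu^{\otimes k})\le\frac{2k}N\KL(P\|\bar P)$; see \cite[(1.10)]{Lacker}.
\end{proof}

\subsection{Lyapunov exponents and the cutoff}

Let $\sE_t$ be conditional expectation under $\mu$ given the state at time $t$. We identify $\sE_tH$ with the space $H_t$ of centered functions in $L^2(\bar F_t)$. For $s\le t$ put
\[
A^s=(1-\Pi_s)A,\qquad G^s=(1-A^s)^{-1},\qquad U(t,s)=\sE_tG^s:H_s\to H_t .
\]
The operator $U(t,s)$ does not depend on $T\ge t$. It is the propagator of the linearized mean field equation. Indeed, let $\eta_t=(U(t,s)h)\bar F_t$, and let $\mathcal L_t$ be the generator of \eqref{eq:mckean}. It\^o's formula gives, for test functions $f$,
\[
\frac d{dt}\langle\eta_t,f\rangle=\langle\eta_t,\mathcal L_tf\rangle+\frac1m\iint\nabla_vf(x,v)\cdot K_t(x,x')\,\bar F_t(dx\,dv)\,\eta_t(dx'dv').
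\]
When $m=0$, replace $m^{-1}\nabla_v$ by $\gamma^{-1}\nabla_x$. We write $s_1\ge s_2\ge\cdots$ for the singular values of a bounded operator, defined by the min-max principle.

\begin{assumption}\label{ass:torus}
Assumption \ref{ass:K} holds, the positions lie in $\mathbb T^d$, $\gamma>0$, and $K$ does not depend on time. For some $t_0>0$, $\Theta$ is a Borel probability measure on initial laws that is invariant under $\bar F_0\mapsto\bar F_{t_0}$.
\end{assumption}

Taking for $\Theta$ a Dirac mass covers every stationary solution and every periodic solution. The following lemma concerns only the linearized equation. It is proved in Appendix \ref{app:linear}.

\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:K}, suppose that $\|U(t,s)\|\le B_0e^{\lambda(t-s)}$ for $s\le t\le T$, with $B_0\ge1$ and $\lambda\ge0$. Then \eqref{eq:growth} holds with $B=C_M(1+T)^2B_0$.
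\item[(b)] Under Assumption \ref{ass:torus}, the following holds for $\Theta$-almost every $\bar F_0$. The limits
\[
\lambda_j=\lim_{T\to\infty}T^{-1}\log^+s_j(U(T,0))
\]
exist, and finitely many are non-zero. As $T\to\infty$, \eqref{eq:growth} holds with $\lambda=\lambda_1$ and $B=e^{o(T)}$, and $\log^+s_j(G)=\lambda_jT+o(T)$ for each $j$. As $T\to\infty$ and $\alpha\to0$, at any relative speed,
\begin{equation}\label{eq:Dalpha}
\cD(\alpha)=\sum_j\Big(\lambda_jT-\frac12\log\frac1\alpha\Big)^++o(T).
\end{equation}
\end{enumerate}
\end{lemma}

The non-zero $\lambda_j$ are the positive Lyapunov exponents of the mean field solution. For a stationary solution they are the positive real parts of the eigenvalues of the linearized operator, counted with multiplicity.

\begin{theorem}\label{thm:lyap}
Under Assumption \ref{ass:torus}, the following holds for $\Theta$-almost every $\bar F_0$, as $N\to\infty$.
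\begin{enumerate}
\item[(a)] Suppose that $\lambda_1>0$, and let $T=\tau\log N$ with $\tau>0$ fixed. Then
\[
\KL\big(F^N_{[0,T]}\,\big\|\,\bar F^{\otimes N}_{[0,T]}\big)=N^{\min(1,\,2\lambda_1\tau)+o(1)} .
\]
For $k=\lfloor N^\beta\rfloor$ with $0<\beta<1$,
\[
TV\big(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]}\big)\longrightarrow
\begin{cases}0,&2\lambda_1\tau<1-\beta,\\ 1,&2\lambda_1\tau>1-\beta.\end{cases}
\]
\item[(b)] Suppose that $N^{1/2+\epsilon}\le k=o(N)$, $T\to\infty$ and $T\le N^{c\epsilon}$, with $c$ as in Corollary \ref{cor:criterion}. Then
\[
\KL\big(\bar F^{\otimes k}_{[0,T]}\,\big\|\,F^{N:k}_{[0,T]}\big)=\sum_j\Big(\lambda_jT-\frac12\log\frac Nk\Big)^++o(T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from \eqref{eq:mainKL} and \eqref{eq:Dalpha}. In (a), write $\lambda=\lambda_1$. The upper bound on the entropy follows from Theorem \ref{thm:forward} and the trivial bound $NM^2T/2$. The convergence of the distance to $0$ follows from Theorem \ref{thm:forward} and Pinsker's inequality.

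Both quantities increase with $T$, by the data processing inequality. For the lower bounds we may therefore assume $2\lambda\tau<1$. Below, inequalities between random quantities hold with $P$-probability tending to one, and $c'$ denotes positive constants. We claim that
\begin{equation}\label{eq:lower}
\|Y\|\ge e^{\lambda T}N^{-1/2-o(1)} .
\end{equation}

We first prove the corresponding bound at time $t=T/2$. Fix a small $\epsilon>0$ and let $n=\lceil N^{1+\epsilon}e^{-2\lambda t}\rceil$. Then $N^{1/2+\epsilon}\le n\le N/2$. By Corollary \ref{cor:criterion} and Lemma \ref{lem:linear}(b), there are events $E$, depending on the first $n$ paths on $[0,t]$, with $P(E)\to1$ and $\bar P(E)\to0$. On the horizon $t$, let $P'$ be the law obtained from $P$ by removing the drifts $b_1,\dots,b_n$. Its first $n$ paths have law $\mu^{\otimes n}$, by weak uniqueness, so $P'(E)\to0$. On the event $E'=\{y_t\le n^{-1/2}N^{-\epsilon}\}$, \eqref{eq:bi} shows that $\sum_{i\le n}|b_i|^2\to0$ in probability. So $dP/dP'\to1$ in $P$-probability on $E'$. Therefore $P(E')\le2P'(E)+P(E^c)+o(1)\to0$. Since $\epsilon$ is arbitrary,
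\begin{equation}\label{eq:half}
y_t\ge e^{\lambda t}N^{-1/2-o(1)} .
\end{equation}

We now propagate this bound to time $T$. Put $\phi=\Pi_t(1-A)Y$, so that $\Pi_tY=\Pi_tG\phi$. By \eqref{eq:selfcons} and \eqref{eq:yt} with $r=u$, and by \eqref{eq:growth},
\[
\|\phi\|\le N^{-1/2+o(1)},\qquad
\|Y-G\phi\|\le N^{o(1)}\sup_{t\le s\le T}e^{\lambda(T-s)}\Big(N^{-1/2}+\frac{e^{2\lambda s}}N\Big)\le e^{\lambda T}N^{-1/2-c'} .
\]
Let $l$ be the multiplicity of $\lambda_1$. Let $G_t$ be the restriction of $\Pi_tG$ to $\Pi_tH$, which is the response operator on the horizon $t$. Let $\mathcal V$ be the span of its first $l$ right singular vectors, and let $\mathcal V^\perp$ be the orthogonal complement of $\mathcal V$ in $\Pi_tH$. By Lemma \ref{lem:linear}(b), $\|G_t\|\le e^{\lambda t}N^{o(1)}$, and the norm of $G_t$ on $\mathcal V^\perp$ is at most $e^{\lambda t}N^{-c'}$. So \eqref{eq:half} forces the component of $\phi$ in $\mathcal V$ to have norm at least $N^{-1/2-o(1)}$.

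For $\chi\in\Pi_tH$ we have $G\chi=G_t\chi+G(1-\Pi_t)AG_t\chi$. Hence $\|G\chi\|\le e^{\lambda(T-t)}N^{o(1)}\|G_t\chi\|$ by \eqref{eq:growth}. Thus the norm of $G$ on $\mathcal V^\perp$ is at most $e^{\lambda T}N^{-c'}$. On the other hand, $s_l(G\Pi_t)\ge s_l(U(T,0))\ge e^{\lambda T}N^{-o(1)}$. Since $\dim\mathcal V=l$, it follows that $\|G\chi\|\ge e^{\lambda T}N^{-o(1)}\|\chi\|$ for all $\chi\in\mathcal V$. These bounds prove \eqref{eq:lower}.

Under $\bar P$, Hoeffding's inequality in Hilbert space \cite{Pinelis} gives $\bar P(\|Y\|\ge x)\le2e^{-Nx^2/(2u)}$. The data processing inequality, applied to the event \eqref{eq:lower}, then gives $\KL(P\|\bar P)\ge N^{2\lambda\tau-o(1)}$. If $2\lambda\tau>1-\beta$, then \eqref{eq:lower} and \eqref{eq:Yn} give $\|Y_k\|\ge k^{-1/2}N^{c'}$ under $P$. Under $\bar P$ we have $\|Y_k\|\prec k^{-1/2}$. So the distance tends to $1$.
\end{proof}

The errors in Theorem \ref{thm:main} tend to zero, so the theorem can also resolve the window of the cutoff.

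\begin{example}[noisy Kuramoto model]\label{ex:kuramoto}
On $\R/2\pi\mathbb Z$ take $m=0$, $\gamma=1$, $\sigma=\sqrt2$, $K=-4\sin(x-y)$ and the uniform initial law. Let $k=\lfloor N^\beta\rfloor$ with $1/2<\beta<1$, and let $T=\frac12\log(N/k)+s$ with $s\in\R$ fixed. Then
\[
TV\big(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]}\big)\longrightarrow TV\big(\cN(0,(1+2e^{2s})I_2),\ \cN(0,I_2)\big).
\]
To see this, let $f$ be $\sqrt2\cos$ or $\sqrt2\sin$. Consider the functions $\phi_0f(X_0)+\int_0^T\dot\phi_tf'(X_t)\,dW_t$ with deterministic $(\phi_0,\dot\phi)\in\R\oplus L^2(0,T)$. They form two orthogonal subspaces invariant under $A$, and $A$ vanishes on the orthogonal complement. On each subspace, $G$ maps $(\phi_0,\dot\phi)$ to $(\phi_0,\dot\phi+\sqrt2h)$, where $h'=h+\sqrt2\dot\phi$ and $h_0=\phi_0$. Thus
\[
h_t=e^t\Big(\phi_0+\sqrt2\int_0^Te^{-r}\dot\phi_r\,dr\Big)-\sqrt2\int_t^Te^{t-r}\dot\phi_r\,dr .
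\]
The last term is a bounded operator of $\dot\phi$, uniformly in $T$. So $\Sigma$ has two eigenvalues $(2+o(1))e^{2T}$, and the others are bounded. Since $\Sigma-1=\Sigma J$, the others satisfy $\sum(\varsigma_j-1)^2=O(u^2)$ and do not contribute. Now apply \eqref{eq:mainTV}.
\end{example}

\section{More discussions}\label{sec:dis}

\subsection{Discussion on the threshold $\sqrt N$}

A block of $k$ particles detects a fluctuation of size $k^{-1/2}$. The square of such a fluctuation exceeds the sampling noise $N^{-1/2}$ exactly when $k<\sqrt N$. It can then seed an instability that linear theory underestimates. The next result shows that this happens.

\begin{proposition}\label{prop:sharp}
Let $0<\beta<1/2$ and $k=\lfloor N^\beta\rfloor$. There are data satisfying Assumption \ref{ass:K}, with $M$ bounded, $T=O(\log N)$ and a kernel that switches once at a time depending on $N$, such that
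\[
\frac kN\|\Sigma-1\|_{\HS}\to0\qquad\text{and}\qquad TV\big(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]}\big)\to1 .
\]
\end{proposition}

\begin{proof}
Since $0<\beta<1/2$, we can choose $\theta$ with $\frac13-\frac\beta6<\theta<\min(\frac13,\frac{1-\beta}2)$. Then $\theta>1/4$. Let $t_1=\theta\log N$ and $T=2t_1$. Take the data of Example \ref{ex:kuramoto} up to time $t_1$, and take $K_t=-5\sin2(x-y)$ afterwards.

The mean field solution is uniform, and $U$ is diagonal in the Fourier basis. The modes $\pm1$ grow at rate $1$ in the first stage, and the modes $\pm2$ grow at rate $1$ in the second. All other rates are negative. Thus $\|U(t,s)\|\le N^\theta$, and Lemma \ref{lem:linear}(a) gives $\|G\|\le N^{\theta+o(1)}$. Hence
\[
\frac kN\|\Sigma-1\|_{\HS}\le\frac kN\|G\|^2\|J\|_{\HS}\le N^{\beta-1+2\theta+o(1)}\to0 .
\]

For the particles, put $z_l=\frac1N\sum_ne^{ilX_n}$. In stage $j\in\{1,2\}$, It\^o's formula gives
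\begin{equation}\label{eq:modes}
dz_l=\Big[-l^2z_l+\frac{(3+j)lN}{2(N-1)}\big(z_jz_{l-j}-\bar z_jz_{l+j}\big)\Big]dt+d\mathsf M_l ,
\end{equation}
where $\mathsf M_l$ is a martingale whose bracket grows at rate $2l^2/N$. Let $s$ be the initial time of the stage. For $1\le l\le4$, Duhamel's formula and $|z_{l\pm j}|\le1$ give
\begin{equation}\label{eq:duhamel}
\sup_{[s,t]}|z_l|\le|z_l(s)|+C\sup_{[s,t]}|z_j|+O_P\big(\sqrt{T/N}\big).
\end{equation}
Put $c_0=\frac12\min(\frac12-\theta,1-3\theta)$ and $\zeta_t=z_j(s)+\int_s^te^{s-r}d\mathsf M_j(r)$. Suppose that $|z_{2j}(s)|\le N^{-c_0}$. As long as $|z_j|\le N^{-c_0}$, the drift of $z_j$ is $z_j+O_P(N^{-c_0})|z_j|$, by \eqref{eq:modes} and \eqref{eq:duhamel}. Gr\"onwall's inequality then gives, uniformly in $t$,
\begin{equation}\label{eq:amplify}
e^{s-t}z_j(t)=\zeta_t+o_P(1)\sup|\zeta| .
\end{equation}
If $N^\theta\sup|\zeta|=O_P(N^{-2c_0})$, then with probability tending to one $|z_j|$ stays below $N^{-c_0}$, and \eqref{eq:amplify} holds on the whole stage.

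In the first stage $\sup|\zeta|=O_P(N^{-1/2})$, so this applies. With $x=N^{\theta-1/2}$, the modes $z_1,\dots,z_4$ are $O_P(x)$. Inserting this in \eqref{eq:modes} gives $z_3=o_P(x)$. Since $z_2\to0$, the brackets of the real and imaginary parts of $\sqrt N\mathsf M_1$ have deterministic limits. By the classical and martingale central limit theorems, $\sqrt N\zeta_{t_1}$ converges in law to a non-degenerate complex Gaussian variable. Also $\zeta_t=\zeta_{t_1}+o_P(N^{-1/2})$ uniformly for $t\ge t_1/2$. Since $x^2\gg\sqrt{T/N}$,
\[
z_2(t_1)=4\int_0^{t_1}e^{-4(t_1-t)}z_1(t)^2\,dt+o_P(x^2)=\tfrac23N^{2\theta}\zeta_{t_1}^2+o_P(x^2).
\]

In the second stage $\zeta_t=z_2(t_1)+O_P(N^{-1/2})$, and \eqref{eq:amplify} applies again. Hence $|z_2(T)|$ is of exact order $N^{3\theta-1}$ in probability, which is much larger than $k^{-1/2}$. By exchangeability, $\frac1k\sum_{n\le k}e^{2iX_n(T)}=z_2(T)+O_P(k^{-1/2})$. Under the product law this average is $O_P(k^{-1/2})$. So the distance tends to $1$.
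\end{proof}

\subsection{Discussion on the mass-independence and the scope of the results}

The operator $\Sigma$ depends on the mass and the friction, but the error in Theorem \ref{thm:main} does not. This extends the mass-independence observed in \cite[Section 5.2]{LWW}. The Lyapunov exponents inherit a bound with the same property. Under Assumption \ref{ass:torus}, the inequality $\cD(\alpha)\le\cD(1)$ and \eqref{eq:Dalpha} with $\alpha=1/T$ give
\[
\sum_j\lambda_j\le\liminf_{T\to\infty}\frac{\|A\|_{\HS}^2}{2T}\le\frac12\|\sigma^{-1}K\|_\infty^2 .
\]
The middle term is the growth rate of the reversed entropy of \cite{LWW} as $N\to\infty$. In Example \ref{ex:kuramoto} the first two terms both equal $2$. A similar inequality between unstable poles and signal-to-noise ratio is known in feedback control \cite{BMF}.

Our results concern bounded kernels, i.i.d.\ initial data and path laws. We have not optimized the exponent $C$, so the admissible power of $N$ for the time horizon is small. For $k\le\sqrt N$ we have the upper bound of Theorem \ref{thm:forward} and the cutoff of Theorem \ref{thm:lyap}(a). We do not know whether the formula of Theorem \ref{thm:lyap}(b) holds for $k=N^\beta$ with $0<\beta\le1/2$.

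\appendix
\section{Proof of Lemma \ref{lem:linear}}\label{app:linear}

\emph{A recursion, and part (a).}
Let $\chi=G\phi$ and $h_t=\sE_t\chi$. The Markov property gives $\sE_t\Pi_s=\sE_t\sE_s$ for $t\ge s$. Moreover $A^s\chi$ depends on $\chi$ only through $(\sE_t\chi)_{t\ge s}$. Hence $\tilde\chi=h_s+(1-\Pi_s)\chi$ solves $\tilde\chi=h_s+(1-\Pi_s)\phi+A^s\tilde\chi$. With $\Delta=\Pi_t-\Pi_s$, this gives
\begin{equation}\label{eq:block}
h_t=U(t,s)h_s+\sE_tG^s\Delta\phi,\qquad \Delta\chi=\Delta G^s(h_s+\Delta\phi),\qquad h_0=\Pi_0\chi=\Pi_0\phi .
\end{equation}
The same argument with $A^r$ in place of $A$ shows that $U(t,r)=U(t,s)U(s,r)$. As in \eqref{eq:volterra}, the Neumann series gives $\|\Pi_tG^s\|\le\sqrt2e^{M^2(t-s)}$.

Now divide $[0,t]$ into at most $1+T$ intervals of length at most one. Iterating the first identity of \eqref{eq:block} bounds $h$ at every grid point by $C_M(1+T)B_0\sup_{s\le t}e^{\lambda(t-s)}\|\Pi_s\phi\|$. Summing the second identity over the intervals proves (a).

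\medskip\noindent\emph{Compactness.}
From now on Assumption \ref{ass:torus} holds, and constants may depend on the data. We claim that, for some $\ell_0$ and $\Theta$-almost every $\bar F_0$,
\begin{equation}\label{eq:HS}
\|U(t,s)\|_{\HS}\le C_0\qquad\text{whenever }\ell_0\le t-s\le2\ell_0 .
\end{equation}
We have $U(t,s)=\sE_t\sE_s+\sE_tA^sG^s\sE_s$ and $\|\Pi_tA^s\|_{\HS}\le M\sqrt{t-s}$. So it suffices to bound $\|\sE_{s+\ell_0}\sE_s\|_{\HS}$ uniformly in $s$.

Let $m>0$. The velocity $\bar V(t)$ is the sum of $e^{-\gamma t/m}\bar V(0)$, a uniformly bounded term, and a Gaussian term with uniformly bounded covariance. By Poincar\'e recurrence, almost every $\bar F_0$ is a weak limit of $\bar F_{t_n}$ with $t_n\to\infty$. Fatou's lemma and the same decomposition give $\sup_t\int e^{\eta|v|^2}d\bar F_t\le C$ for some $\eta>0$.

Let $\mathcal M$ be the invariant law of the free dynamics, with $K=0$. Let $q(z,z')$ be the free transition density over time $\ell_0$, relative to $\mathcal M$. Given the final velocity, the final position is a wrapped Gaussian with a fixed non-degenerate covariance. Mehler's formula for the velocity therefore gives
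\[
|\log q(z,z')|\le C_{\ell_0}+Ce^{-\gamma\ell_0/m}\big(|v|^2+|v'|^2\big)
\]
for large $\ell_0$. We fix $\ell_0$ so that $q^7+q^{-5}$ has uniformly bounded integral against $\bar F_s\otimes\mathcal M$. For $m=0$ this is immediate.

The transition density of \eqref{eq:mckean} from time $s$ to $s+\ell_0$ is $p=q\,\E[\mathcal Z\mid z,z']$. Here $\mathcal Z$ is a Girsanov density whose positive and negative moments are bounded uniformly in $s$ and $z$. For $n\in\{4,-2\}$, the Cauchy--Schwarz and Jensen inequalities give
\[
\int p^n\,d\mathcal M\le\Big(\int q^{2n-1}d\mathcal M\Big)^{1/2}\big(\E\mathcal Z^{2n}\big)^{1/2}.
\]
Let $\bar p=\int p(z,\cdot)\,\bar F_s(dz)$. With all integrals taken against $\bar F_s\otimes\mathcal M$,
\[
\|\sE_{s+\ell_0}\sE_s\|_{\HS}^2\le\iint\frac{p^2}{\bar p}\le\Big(\iint p^4\Big)^{1/2}\Big(\iint p^{-2}\Big)^{1/2}\le C .
\]
This proves \eqref{eq:HS}.

\medskip\noindent\emph{The exponents.}
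We use exterior powers, as in \cite{Ruelle}. For a bounded operator $X$ and $j\le\infty$, put
\[
\Psi_j(X)=\sum_{i\le j}\log^+s_i(X)=\sup_{0\le i\le j}\log\|{\wedge^i}X\| .
\]
This functional is subadditive under composition. For the intervals in \eqref{eq:HS} we have $\|{\wedge^j}U(t,s)\|\le(C_0^2/j)^{j/2}\le1$ when $j\ge j_0:=\lceil C_0^2\rceil$. By composition, $s_{j_0}(U(t,s))\le1$ whenever $t-s\ge\ell_0$. So $\Psi_\infty=\Psi_{j_0}$ on these operators.

The singular values of $U(t,0)$ are measurable functions of $\bar F_0$, by the Neumann series and the min-max principle over a countable family of test functions. Kingman's subadditive ergodic theorem \cite{Kingman} shows that $T^{-1}\Psi_j(U(T,0))$ converges, almost surely and in mean, to a limit $\Lambda_j$. (It gives this along multiples of $t_0$, and subadditivity covers the other times.) Thus the $\lambda_j$ exist, $\Lambda_j=\lambda_1+\dots+\lambda_j$, and $\lambda_j=0$ for $j\ge j_0$.

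For $\ell\in t_0\mathbb N$, Birkhoff's theorem gives the limit
\[
\Lambda_{j,\ell}=\lim_{n\to\infty}\frac1{n\ell}\sum_{i<n}\Psi_j\big(U((i+1)\ell,i\ell)\big).
\]
By subadditivity $\Lambda_{j,\ell}\ge\Lambda_j$, and the mean of $\Lambda_{j,\ell}$ tends to that of $\Lambda_j$ as $\ell\to\infty$. Hence, almost surely,
\begin{equation}\label{eq:liminf}
\liminf_{\ell\to\infty}\Lambda_{j,\ell}=\Lambda_j .
\end{equation}
Splitting $[s,t]$ into blocks gives $\log\|U(t,s)\|\le\Lambda_{1,\ell}(t-s)+o(T)$, uniformly in $s\le t\le T$. With \eqref{eq:liminf} and part (a), this proves \eqref{eq:growth} with $\lambda=\lambda_1$ and $B=e^{o(T)}$.

\medskip\noindent\emph{The singular values of $G$.}
Fix $\ell\ge\ell_0$ in $t_0\mathbb N$. Divide $[0,T]$ into intervals of length $\ell$, the last one having length in $[\ell,2\ell)$. Let $0<\omega\le1/2$. By \eqref{eq:block}, $\omega^2G$ is a composition of the following maps.
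\begin{itemize}
\item The first is the contraction $\Pi_0\phi\mapsto(\omega h_0,\omega^2\Pi_0\chi)$.
\item Each interval $[s,t]$ contributes the map $(\omega h_s,\Delta\phi)\mapsto(\omega h_t,\omega^2\Delta\chi)$. It differs from $U(t,s)\oplus0$ by an operator of norm at most $C_\ell\omega$.
\item The last map discards $\omega h_T$.
\end{itemize}
Each map acts as the identity on the remaining components, which does not change $\Psi_\infty$. When $C_\ell\omega\le1/2$, only the singular values of $U(t,s)$ above $1/2$ can contribute to $\Psi_\infty$ of the perturbed map. By \eqref{eq:HS} their number is bounded in terms of $\ell$. So each interval contributes at most $\Psi_\infty(U(t,s))+C_\ell'\omega$.

Given $\eta>0$, choose $\ell$ by \eqref{eq:liminf} and then $\omega$ small. With $x_j=\log^+(\omega^2s_j(G))$, we obtain $\sum_jx_j\le(\sum_j\lambda_j+\eta)T$ for large $T$. On the other hand, $U(T,0)=\sE_TG\Pi_0$, so $x_j\ge\lambda_jT-o(T)$ for the finitely many $j$ with $\lambda_j>0$. Therefore
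\begin{equation}\label{eq:xj}
\sum_j|x_j-\lambda_jT|\le\eta T+o(T).
\end{equation}
Since $\eta$ is arbitrary, $\log^+s_j(G)=\lambda_jT+o(T)$ for each $j$.

\medskip\noindent\emph{Proof of \eqref{eq:Dalpha}.}
For small $\alpha$ and all $x>0$,
\[
\Big|\psi(1-\alpha+\alpha x)-\tfrac12\log^+(\alpha x)\Big|\le\frac{C\,\psi(x)}{\log(1/\alpha)} .
\]
Indeed, for $x\le\alpha^{-1/4}$ the left side is at most $C\alpha^2(x-1)^2$, and $\psi(x)\ge C^{-1}(x-1)^2/(1+x)^2$. For $x\ge\alpha^{-1/4}$ the left side is bounded, and $\psi(x)\ge C^{-1}\log(1/\alpha)$. Sum over $x=\varsigma_j$ and use $\sum_j\psi(\varsigma_j)=\cD(1)\le M^2T/2$. This gives
\[
\cD(\alpha)=\sum_j\log^+\big(\sqrt\alpha\,s_j(G)\big)+O\Big(\frac T{\log(1/\alpha)}\Big).
\]
For $\sqrt\alpha\le\omega^2$, the $j$th term equals $(x_j-\log(\omega^2/\sqrt\alpha))^+$. By \eqref{eq:xj}, the sum differs from $\sum_j(\lambda_jT-\frac12\log\frac1\alpha)^+$ by at most $\eta T+o(T)$. Letting $\eta\to0$ completes the proof. \qed

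\end{document}
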